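# When are forgetful sellers best off? The highest attainable price in an ultimatum price-setting game with learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cotton's (2005) posted-offer game, in which myopic sellers choose from finitely many prices, face buyers with a common valuation, and take the transactions they observe at face value. We identify the highest price at which any rule for showing sellers part of the history can produce a sale. With a long enough finite memory, or a constant probability $\rho\in(0,1)$ of observing each past period, all late sales almost surely take place at this price. Forgetting therefore achieves the best possible long-term price, however much sellers differ. In games where rejections can occur, we also find what forgetting costs. With constant $\rho$, revenue lost over $T$ periods is almost surely asymptotic to an explicit multiple of $\log T$. Now suppose the probability $\rho_n<1$ of observing a transaction of age $n$ is non-increasing and vanishes faster than every power of $1/\log n$. Then expected average revenue converges to the highest price if and only if $M_T=\sum_{n\le T}\rho_n$ diverges, in which case the expected loss has exact order $T\log M_T/M_T$.

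## 1 Introduction

A seller who does not know what buyers will pay must weigh a price that has worked before against a higher one that may fail. If she cares only about today's sale, she ignores what an experiment would teach her successors, and the price can stall well below the buyers' valuation. Rothschild (1974) showed that even a forward-looking seller may stop learning too soon, and Banihashem et al. (2023) study such failures among myopic agents.

Cotton (2005), building on Young (1993), proposed that limited memory can help. A seller who has not seen an old rejection may try a price that a fully informed seller would not. His comparisons with perfect information are qualified, however. For memory of the last $m$ periods, he obtains a weakly higher long-term price if $m$ is chosen with knowledge of the order of sellers, or if sellers are similar enough for perfectly informed play to settle by a fixed date (his Propositions 9 and 11). For random observation, he obtains a weakly higher price with positive probability (his Proposition 13). He does not determine the long-term price or give an example of a strict gain.

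This paper removes these qualifications and replaces perfect information with a more demanding benchmark. We construct a *ceiling price* $\bar p$ from the sellers' best replies. No way of selecting the transactions that sellers see produces a sale above $\bar p$, even if the selector knows the valuation. Yet Cotton's two kinds of forgetting both settle at $\bar p$ with probability one, provided that $m$ exceeds an explicit bound.

We also measure the revenue lost along the way, in games where rejections can occur. Let the probability $\rho_n<1$ of observing a transaction of age $n$ be non-increasing. If its limit $\xi$ is positive, the loss over $T$ periods is almost surely asymptotic to $\bar p\log T/\log\frac1{1-\xi}$. The harder case is $\xi=0$, which Cotton discusses informally and in which he expects experimentation to persist. Successful prices now fade from memory along with failed ones. Provided $\rho_n$ vanishes faster than every power of $1/\log n$, we show that expected average revenue tends to $\bar p$ exactly when $\sum\rho_n=\infty$, and we find the exact order of the expected loss.

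Our benchmark adapts the idea of the best *explorable* action from work on incentivized exploration, a literature begun by Kremer, Mansour and Perry (2014). Mansour et al. (2022) and Immorlica et al. (2019) attain such benchmarks for Bayesian agents, using recommendations computed from priors and payoffs. The latter paper also shows that diversity of observable types enlarges the explorable set. Immorlica et al. (2020) obtain near-optimal bandit regret by showing agents carefully designed subhistories. In our game, the benchmark is attained by independent forgetting that depends only on age.

Fudenberg, Lanzani and Strack (2024, 2026) characterize the possible limits of behavior when agents recall part of their experience, and Xu and Yun (2020) study reinforcement with fading memory. We work in a more special environment, where we can identify the limit, prove it optimal among information rules, and obtain rates.

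Section 2 sets out the game. Section 3 states the results and explains them, and Section 4 concludes. Proofs follow the references.

## 2 Model

Prices lie in a finite set $D$ of positive numbers with least element $V_{\min}$. Every buyer has the same valuation $v\in D$ and accepts exactly the prices $p\le v$. In each period $t=1,2,\dots$, a seller type $\alpha$ is drawn independently from a finite set, with probabilities $\pi(\alpha)>0$. Type $\alpha$ has a strictly increasing utility $u_\alpha$ with $u_\alpha(0)=0$, and a full-support prior $f_\alpha$ on $D$.

The seller observes some past prices and whether they were accepted. Let $a_t$ be the highest accepted price she sees, or $V_{\min}$ if she sees none. Let $b_t$ be the lowest rejected price she sees, or $\infty$ if she sees none. As in Cotton's model, she conditions her prior on $[a_t,b_t)$ and infers nothing else. Facing the range $[a,b)$, she announces a price $p_t\in D$ that solves

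$$\max_{a\le p<b}\;u_\alpha(p)\,\frac{f_\alpha([p,b))}{f_\alpha([a,b))}.\tag{1}$$

Each maximizer is chosen with a positive probability that depends only on $(\alpha,a,b)$. Let $G(a,b)$ be the set of prices that solve (1) for some type.

An *information rule* is any procedure for choosing which past transactions each seller sees. It may be random, and may depend on $v$, the history and the seller's type. Three rules are of particular interest.

- Under *perfect information*, every transaction is seen.
- Under *$m$-period memory*, the last $m$ transactions are seen.
- Under *random observation*, seller $t$ sees period $s$ with probability $\rho_{t-s}$, independently across pairs $(s,t)$ and of all other draws. We assume $1>\rho_1\ge\rho_2\ge\dots\ge0$, and write $\xi=\lim\rho_n$ and $M_n=\rho_1+\dots+\rho_n$.

Under these three rules, there is an $\varepsilon>0$ such that each price in $G(a_t,b_t)$ is announced with probability at least $\varepsilon$, given the history and $(a_t,b_t)$.

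Total revenue through period $T$ is $\Pi_T=\sum_{t\le T}p_t\mathbf 1\{p_t\le v\}$.

## 3 Analysis

### 3.1 Conventions and the Ceiling Price

The lower bound $a$ enters (1) only through the constraint and a positive factor. A best reply therefore remains one when the lower bound rises without passing it:

$$p\in G(a,b)\ \text{ and }\ a\le a'\le p\quad\Longrightarrow\quad p\in G(a',b).\tag{2}$$

This is the contraction property of rational choice (Chernoff 1954). It implies that a sale at a modest price cannot close off a route to a higher one.

**Definition 1** *For a price $a\le v$, an **$a$-descent** of length $j\ge0$ is a sequence $\infty=c_0>c_1>\dots>c_j>v$ with $c_i\in G(a,c_{i-1})$. Let $R(a)$ be the set of all terms of $a$-descents, including $\infty$. The price $a$ is **stable** if $G(a,b)$ contains no price in $(a,v]$ for any $b\in R(a)$. The **ceiling price** $\bar p$ is the least stable price.*

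Since $v$ is stable, $\bar p$ exists. It depends on which types are present, but not on their frequencies. Let $d$ be the greatest length of a $\bar p$-descent. This is at most the number of prices above $v$.

**Proposition 2** *Under every information rule, every accepted price is at most $\bar p$ and every rejected price belongs to $R(\bar p)$.*

The *shortfall* $S_T=T\bar p-\Pi_T$ is therefore never negative.

### 3.2 Perfect Information

Under perfect information, the range shrinks whenever $p_t\ne a_t$ and never expands. It almost surely comes to rest at some $[a,b)$ with $G(a,b)=\{a\}$ (Cotton's Proposition 6). This $a$ is the permanent convention price $p^*_{pc}$. It is generally random, and $p^*_{pc}\le\bar p$ by Proposition 2.

**Proposition 3** *If $d=0$, or if every $G(a,b)$ is a singleton, then $p^*_{pc}=\bar p$ almost surely.*

Thus no information rule can raise the long-term price of identical sellers who are never indifferent. When $d=0$, no price is ever rejected under any rule. **From now on we assume $d\ge1$.**

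### 3.3 Observing Only Recent Transactions

**Proposition 4** *Under $m$-period memory with $m>d$, almost surely all but finitely many sales take place at $\bar p$, and*

$$\liminf_{T\to\infty}\frac{\Pi_T}{T}\ \ge\ \frac{m}{m+d}\,\bar p.$$

Cotton's repeatedly-reoccurring convention price is thus $\bar p$, and so is at least every possible value of $p^*_{pc}$. His footnote 12 suggests that an unlucky order of heterogeneous sellers can reverse this comparison. For $m>d$, that has probability zero.

The reason is that sellers retain the best sale but repeatedly forget all rejections. Each time they do, they may follow any descent, so they cannot remain at an unstable price.

### 3.4 Random Observation

We begin with observation probabilities that stay bounded away from zero. This includes a constant $\rho\in(0,1)$.

**Proposition 5** *Suppose $\xi>0$. Then $\Pr(p_t=\bar p)\to1$. Almost surely, all but finitely many sales take place at $\bar p$, and*

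$$\lim_{T\to\infty}\frac{S_T}{\log T}=\frac{\bar p}{\log\frac1{1-\xi}}.$$

Cotton's convention in probability is therefore unique. His conclusion $\Pr(p^*_{cip}\ge p^*_{pc})>0$ becomes $p^*_{cip}=\bar p\ge p^*_{pc}$ with probability one. To first order, the number of lost sales does not depend on priors, utilities or the price grid.

When $\xi=0$, a price must be repeated in order to be remembered. What matters is then $M_T$, the expected number of transactions seen after $T$ periods.

**Proposition 6**

*(a) If $\sum\rho_n<\infty$, then $\liminf_T\mathbb E S_T/T>0$.*

*(b) Suppose $\sum\rho_n=\infty$ and*

$$\rho_n=O\big((\log n)^{-j}\big)\quad\text{for every }j.\tag{3}$$

*Then there are constants $0<c<C$, depending on the game and on $(\rho_n)$, such that for all large $T$,*

$$c\,\frac{T\log M_T}{M_T}\ \le\ \mathbb E S_T\ \le\ C\,\frac{T\log M_T}{M_T}.$$

Condition (3) holds whenever $\rho_n=O(n^{-\gamma})$ for some $\gamma>0$. It allows abrupt drops in $\rho_n$ and arbitrarily slow divergence of $M_T$. For example:

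| Order of $\rho_n$ | Order of $\mathbb E S_T$ |
|---|---|
| $n^{-\gamma}$, $0<\gamma<1$ | $T^\gamma\log T$ |
| $1/n$ | $T\log\log T/\log T$ |
| $1/(n\log n)$ | $T\log\log\log T/\log\log T$ |
| $1/(n\log^2n)$ | $T$ |

The intuition for (b) has three parts. First, a remembered rejection prevents its own repetition, so rejections occupy at most a fraction of order $\log M_T/M_T$ of periods. Second, sellers who see no rejection still occupy a fraction of at least $1/M_T$, up to powers of $\log M_T$. Since each announcement reaches about $M_T$ successors, this is enough to keep descents under way and produce occasional sales at $\bar p$. Third, those sales reach far more sellers than are ever rejected. Most of these sellers repeat $\bar p$, and it spreads.

### 3.5 Long-Term Benefits of Forgetting

Together, these propositions give our main result.

**Theorem 7** *Let $d\ge1$. Call a random observation rule **persistent** if either $\xi>0$, or $\sum\rho_n=\infty$ and (3) holds.*

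*(i) Every information rule has $\Pi_T/T\le\bar p$, and gives each period's seller expected utility at most $\bar u=\sum_\alpha\pi(\alpha)u_\alpha(\bar p)$.*

*(ii) Under every persistent rule, average revenue and average seller utility converge in mean to $\bar p$ and $\bar u$.*

*(iii) Some information rule yields strictly higher expected long-run average revenue than perfect information if and only if $\Pr(p^*_{pc}<\bar p)>0$. In that case every persistent rule does so, as does $m$-period memory for all large $m$.*

A strict gain appears in a small variation of Cotton's numerical example. Let $D=\{1,\dots,100\}$ and $v=45$, with uniform priors. Nine sellers in ten are risk neutral, and the rest have $u(p)=p^2$.

Knowing nothing, the second type announces 67. Having seen only that 67 was rejected, she announces 45. Hence $\bar p=45$. A risk-neutral seller opens with 50 or 51, and under perfect information no later price then exceeds 34. So $\mathbb Ep^*_{pc}\le35.1$, whereas every persistent rule earns 45 per period in the long run. Here $d=1$, so even a four-period memory earns at least 36.

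Gains can be much larger, even when sellers are nearly identical.

**Proposition 8** *For all $\theta,\eta\in(0,1)$, there is a game with two equally likely types, uniform priors, and utilities $p^{\gamma_1}$ and $p^{\gamma_2}$, where $\gamma_1=\theta/(1-\theta)$ and $|\gamma_1-\gamma_2|<\eta$, in which*

$$\bar p\ge(1-\eta)v\qquad\text{and}\qquad\Pr\big(p^*_{pc}\le(\theta+\eta)v\big)\ge1-\eta.$$

With $\theta=1/2$, forgetting nearly doubles the revenue of almost risk-neutral sellers. As $\theta$ and $\eta$ tend to zero, the ratio is unbounded. The construction uses a large price grid.

### 3.6 The Sellers as a Firm

Consider a patient firm that controls which past transactions its agents see. By Theorem 7, it maximizes long-run average revenue by showing each record to each agent with probability one half. It need not know the valuation, the agents' beliefs or their attitudes to risk. Tailoring disclosure may shorten the transition or avoid some lost sales, but cannot raise the long-run average.

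Hiring can raise it. Adding a type preserves every finite history that had positive probability under this rule, so by Propositions 2 and 5 it never lowers $\bar p$. The example shows that a minority type can raise $\bar p$ to the valuation.

## 4 Concluding Remarks

In this game, the range of seller types fixes the highest attainable price, and a broad class of simple forgetting rules attains it.

One class of observation probabilities remains open. We have not determined long-run revenue when $\rho_n\to0$ but (3) fails, as when $\rho_n$ is of order $1/\log n$. Our rates are also asymptotic for a fixed game, and the wait for the first sale at $\bar p$ may be long. Finally, the ceiling relies on sellers taking their observations at face value. It need not apply to sellers who draw inferences from what they are not shown.

## 5 Proofs

**Proof of Proposition 2.** Suppose both claims hold before period $t$. Then $a_t\le\bar p$ and $b_t\in R(\bar p)$. If $p_t>\bar p$, then (2) gives $p_t\in G(\bar p,b_t)$. Stability forces $p_t>v$, and hence $p_t\in R(\bar p)$. Both claims follow by induction. ■

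**Proof of Proposition 3.** If $d=0$, then $b_t=\infty$ always. So $G(p^*_{pc},\infty)=\{p^*_{pc}\}$. This makes $p^*_{pc}$ stable, and hence equal to $\bar p$.

If best replies are unique, perfectly informed sellers follow a $V_{\min}$-descent $c_0>\dots>c_j$ and then sell at some $a\in G(V_{\min},c_j)$. By (2), $G(a,c_{i-1})=\{c_i\}$ for $1\le i\le j$, and $G(a,c_j)=\{a\}$. Thus $a$ is stable, and $\bar p\le a\le p^*_{pc}\le\bar p$. ■

**Proof of Proposition 4.** We use the cycles that appear in Cotton's proof of his Proposition 8. If two rejections lie in one memory window, the later seller saw the earlier rejection and so chose a lower price. Hence $b_t$ is the latest rejected price if that rejection is at most $m$ periods old, and $b_t=\infty$ otherwise.

Start a new cycle whenever $b_t=\infty$. By Proposition 2 and (2), the rejections in a cycle form a $\bar p$-descent. A cycle without rejections lasts one period. A cycle with $j$ rejections, where $1\le j\le d$, lasts between $m+j$ and $jm+1$ periods. So there are infinitely many cycles, and the upper long-run frequency of rejections is at most $d/(m+d)$.

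Consecutive rejections belong to the same cycle, so there are at most $d$ in a row. Since $m>d$, the latest sale is always seen. Sale prices therefore never fall, and $a_t$ is the highest past sale price, or $V_{\min}$ before the first sale.

Suppose a cycle starts with $a_t=a<\bar p$. Since $a$ is unstable, some $a$-descent can be followed by a sale above $a$. By (2), this descent is also a $\bar p$-descent, so its length is at most $d$. Consecutive sellers follow it and make that sale with conditional probability at least $\varepsilon^{d+1}$. Thus $a_t$ almost surely reaches $\bar p$, where it stays. ■

**Notation and tools for random observation.** Write $\Pr_s$ for probability conditional on everything before period $s$. For a set $B$ of periods, define its *weight* at $s$ by

$$\lambda_B(s)=\sum_{u\in B,\ u<s}\rho_{s-u}.$$

Write $\lambda_p$ when $B$ is the set of periods in which $p$ was announced. The conditional probability that seller $s$ sees no announcement of $p$ is at most $e^{-\lambda_p(s)}$. It is at least $1-\lambda_p(s)$, and also at least $e^{-\lambda_p(s)/(1-\rho_1)}$.

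These events are conditionally independent across prices. In particular, $a_s$ and $b_s$ are conditionally independent. Put $h_s=\Pr_s(b_s=\infty)$. For each price $r>v$,

$$\Pr\nolimits_s(p_s=r)\le\Pr\nolimits_s(b_s>r)\le e^{-\lambda_r(s)},\qquad \Pr\nolimits_s(b_s=r)\ge h_s\Pr\nolimits_s(r\text{ is seen}).\tag{4}$$

We use two standard tools. The first is Lévy's extension of the Borel-Cantelli lemmas (Williams 1991, §12.15). For adapted events $E_s$, almost surely the following holds. Only finitely many occur if $\sum\Pr_s(E_s)<\infty$, and otherwise $\sum_{s\le T}\mathbf 1_{E_s}\sim\sum_{s\le T}\Pr_s(E_s)$. We apply this to all of the finitely many prices and ranges at once, so it may also be used for a price selected by the sample path.

The second is an exponential bound of the kind in Freedman (1973). Let $Z$ be a finite sum of adapted variables in $[0,w]$, and let $\bar Z$ be the sum of their conditional means. For $x>0$,

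$$\Pr(Z\le\bar Z/2-x)\le e^{-x/w},\qquad\Pr(Z\ge2\bar Z+x)\le e^{-x/w}.\tag{5}$$

Indeed, $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. Hence $e^{(\bar Z/2-Z)/w}$ and $e^{(Z-2\bar Z)/w}$ have mean at most one.

**Proof of Proposition 5.** Put $q=1-\xi$. Statements about sample paths hold almost surely.

*Step 1: the best sale is eventually always seen.* If $r>v$ has been announced $n$ times, its conditional probability of being announced again is at most $q^n$. By Lévy's lemma, rejections have frequency zero. So sales occur. Let $a$ be the highest sale price on the path.

After the first sale at $a$, each seller sees it with probability at least $\xi$. A seller who sees it either announces $a$ or is rejected. Hence, for large $t$, at least $\xi t/2$ earlier sales were at $a$, and $\Pr_t(a_t\ne a)\le q^{\xi t/2}$. This is summable, so eventually $a_t=a$.

*Step 2: $\sum h_t=\infty$.* Suppose $\sum_t\Pr_t(b_t>r)<\infty$ for a price $r>v$. By (4), $r$ is announced a finite number $n$ of times. Then

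$$\Pr\nolimits_t(b_t>r)\ge(1-\rho_1)^n\Pr\nolimits_t(b_t\ge r),$$

so $\sum_t\Pr_t(b_t\ge r)<\infty$. If $\sum h_t$ were finite, we could apply this from the highest price downward and conclude that $\sum_t\Pr_t(b_t>v)<\infty$. But every term of that sum equals one.

*Step 3: $a=\bar p$.* Let $b$ be either $\infty$ or a price that has been rejected. By (4) and Step 1, $\Pr_t(a_t=a,\,b_t=b)\ge\xi h_t/2$ for large $t$. By Step 2, every price in $G(a,b)$ is announced infinitely often. By induction along descents, this holds for every $b\in R(a)$. Since no sale exceeds $a$, the price $a$ is stable. Proposition 2 now gives $a=\bar p$.

Only prices in $R(\bar p)$ can be rejected, and each of them is announced infinitely often. So $\Pr_t(p_t>v)\to0$. With Step 1 and bounded convergence, this gives $\Pr(p_t=\bar p)\to1$.

*Step 4: counting rejections.* Let $b^*$ be the least $b\in R(\bar p)$ for which $G(\bar p,b)$ contains a price above $v$. It exists because $d\ge1$, and it may be $\infty$. By Proposition 2 and (2), any rejection requires $b_t\ge b^*$.

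Call a rejection *low* if its price is below $b^*$. There are infinitely many, by Step 3. Let $\tau_n$ be the time of the $n$th, and let $x_t$ be the conditional probability of a low rejection at $t$. For $\tau_n<t\le\tau_{n+1}$,

$$\prod_{i\le n}(1-\rho_i)\le\Pr\nolimits_t(b_t\ge b^*)\le q^n.$$

For large $t$, the ratio $x_t/\Pr_t(b_t\ge b^*)$ lies in $[\varepsilon\xi/2,1]$. Thus $x_t=q^{(1+o(1))n}$, uniformly on this interval.

Let $X_n$ be the sum of $x_t$ over the interval. Summing over the possible values of $\tau_{n+1}$ gives $\mathbb EX_n=1$ and

$$\Pr(X_n\le\eta)=\mathbb E\sum_{\tau_n<t\le\tau_{n+1}}x_t\,\mathbf 1\Big\{\sum_{\tau_n<s\le t}x_s\le\eta\Big\}\le\eta.$$

By Markov's inequality and the Borel-Cantelli lemma, $n^{-2}\le X_n\le n^2$ for large $n$. Hence $\tau_{n+1}-\tau_n=q^{-(1+o(1))n}$. The number of low rejections through $T$ is therefore asymptotic to $\log T/\log(1/q)$.

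If $b^*=\infty$, all rejections are low. Otherwise, any other rejection requires $b_t>b^*$. This has conditional probability $o(x_t)$, because $b^*$ is announced infinitely often. By Lévy's lemma, such rejections number $o(\log T)$. Each rejection adds $\bar p$ to the shortfall, and only finitely many sales add anything. ■

The proof of Proposition 6 rests on three lemmas. The first is deterministic.

**Lemma 9** *Suppose $\rho_1>0$ and $K\ge1$. Let $B$ be a set of periods with $\lambda_B(s)\le K$ for all $s\in B$. Then:*

*(i) $\lambda_B(s)\le K+1$ for every $s$;*

*(ii) any $n$ consecutive periods contain at most $6Kn/M_n$ elements of $B$;*

*(iii) $\sum_{s\in B,\ u<s\le u+n}\rho_{s-u}\le6K\big(1+\log(M_n/\rho_1)\big)$ for all $u$ and $n$.*

**Proof.** For (i), compare $s$ with the last element of $B$ before it, and use the monotonicity of $\rho$.

For (ii), put $\Delta_j=\rho_j-\rho_{j+1}$ for $j<n$, and $\Delta_n=\rho_n$. Then $\sum_{j\ge i}\Delta_j=\rho_i$ and $\sum_jj\Delta_j=M_n$. Suppose the interval contains $N$ elements of $B$. Let $\Gamma_j$ count their ordered pairs at distance at most $j$, including equal pairs. Cut the interval into at most $2n/j$ pieces of length at most $j$. The Cauchy-Schwarz inequality gives $\Gamma_j\ge N^2j/(2n)$. Therefore

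$$\frac{N^2M_n}{2n}\le\sum_j\Delta_j\Gamma_j\le N(\rho_1+2K)\le3KN.$$

For (iii), apply (ii) to bound the sum by

$$6K\sum_{j\le n}\Delta_j\frac j{M_j}\le6K\sum_{j\le n}\Delta_j\sum_{i\le j}\frac1{M_i}=6K\sum_{i\le n}\frac{\rho_i}{M_i}.$$

Finally, $\rho_i/M_i\le\log(M_i/M_{i-1})$ for $i\ge2$. ■

**Lemma 10** *Let $P\subset D\cup\{\infty\}$ contain $V_{\min}$ and $\infty$. Let $a$ be its largest element not exceeding $v$, and suppose $a<\bar p$. Then for every price $a'\in[a,v]$ there is a $b\in P$ with $b>v$ and $G(a',b)\not\subset P$.*

**Proof.** If $a'>a$, let $b$ be the least element of $P$ above $v$. Then $[a',b)$ is disjoint from $P$. If $a'=a$ and no such $b$ exists, induction along descents gives $R(a)\subset P$. Since $P$ contains no price in $(a,v]$, the price $a$ is then stable, contradicting $a<\bar p$. ■

**Lemma 11** *Under the assumptions of Proposition 6(b), $\Pr(a_t\ne\bar p)=O(M_t^{-j})$ for every $j$.*

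**Proof.** The claim is trivial if $\bar p=V_{\min}$, so assume otherwise. Let $r_1<\dots<r_k$ be the prices above $v$, and let $\nu=|D|$. Take $t$ large, and put

$$M=M_t,\qquad L=\log M,\qquad \mu=M/L^3.$$

Only periods up to $t$ are considered. An event is *negligible* if its probability is $O(M^{-j})$ for every $j$, uniformly over the periods to which it refers. The positive constants $c$ and $C$ do not depend on $t$.

*Step 1: old rejections carry little weight.* Let $\ell$ be the least integer with $M-M_\ell\le\mu$. Then $t\ge\ell\ge M_\ell\ge M/2$ and $M-M_\ell\ge\mu-1$. By (3), $M_\ell/\ell=O((\log\ell)^{-j})$ for every $j$. Hence

$$\rho_\ell\le M/\ell=O(L^{-j})\quad\text{for every }j.\tag{6}$$

Call a rejection of $r_i$ in period $s$ *ordinary* if $\lambda_{r_i}(s)\le L^2$. Let $B_i$ be the set of such periods, and let $X$ be the set of all other periods with a rejection. By (4),

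$$\mathbb E\lambda_X(s)\le kMe^{-L^2}.\tag{7}$$

Lemma 9 applies to each $B_i$ with $K=L^2$. In particular,

$$\sum_{s\in B_i,\ u<s\le t}\rho_{s-u}\le7L^3\quad\text{for every }u.\tag{8}$$

Group the ages above $2\ell$ into intervals $(i\ell,(i+1)\ell]$, where $i\ge2$ and $i\ell<t$. Each interval holds at most $12kL^2\ell/M$ ordinary rejections, and $\sum_i\ell\rho_{i\ell}\le M-M_\ell\le\mu$. So at any period, the ordinary rejections of age above $2\ell$ have total weight at most $12k/L\le1/8$.

*Step 2: sellers see no rejection often enough.* Put $\ell'=(2k+1)\ell$. We claim that for each period $e\in[\ell/2,t]$, outside a negligible event,

$$H:=\sum_{\max(0,e-\ell')<s\le e}h_s\ \ge\ \frac{\ell}{ML^{3k}}.\tag{9}$$

For $0\le j\le k$, let $J_j$ be the set of periods in $(e-(2j+1)\ell,e]$. For $j\ge1$, put $N_j=|B_j\cap J_j|$. Let $Y=\{s\in J_k:\lambda_X(s)>1/8\}$. By (7) and Markov's inequality, $|Y|\le\ell/M^2$ outside a negligible event.

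For $i>j$, any period at most $2\ell$ before a period of $J_j$ lies in $J_i$. By Step 1, each $s\in J_j\setminus Y$ therefore satisfies at least one of

$$\text{(A)}\ \ \sum_{i>j}\lambda_{r_i}(s)\le\tfrac12,\qquad\qquad\text{(B)}\ \ \sum_{i>j}\lambda_{B_i\cap J_i}(s)\ge\tfrac14.$$

Take $j\ge1$. Condition (A) is determined before period $s$, and it implies

$$h_s\ge\tfrac12\Pr\nolimits_s(b_s>r_j)\ge\tfrac12\Pr\nolimits_s(p_s=r_j).$$

By (5), outside a negligible event at most $4H+L^2$ periods of $B_j\cap J_j$ satisfy (A). Summing (B) over $s\in B_j$ and using (8), at most $28L^3\sum_{i>j}N_i$ satisfy (B). With $Q=4H+L^2+\ell/M^2$, we obtain

$$N_j\le Q+28L^3\sum_{i>j}N_i.$$

Downward induction on $j$ gives $\sum_jN_j\le CL^{3k-3}Q$.

Now take $j=0$. Condition (A) implies $h_s\ge1/2$, so at most $2H$ periods of $J_0$ satisfy it. Each rejection contributes total weight at most $M$ to later periods, so at most $4M\sum_iN_i$ satisfy (B). Therefore

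$$\ell/2\le|J_0|\le2H+\ell/M^2+4M\sum_iN_i\le CML^{3k-3}Q.$$

By (6), both $L^2$ and $\ell/M^2$ are $o\big(\ell/(ML^{3k-3})\big)$. This proves (9).

*Step 3: these opportunities produce sales at $\bar p$.* Put

$$z=L^{-3k-4},\qquad y_0=1,\qquad y_i=\frac{\varepsilon z\,y_{i-1}^2}{32\nu^2}\quad(1\le i\le\nu),\qquad y=y_\nu.$$

Then $y\ge L^{-C}$, and $y$ is a decreasing function of $L$. For a fixed period $s$, let $w_u=\min(\rho_{s-u},\rho_\ell)$ and $W(s)=\sum_{u<s}w_uh_u$. We claim that, outside a negligible event,

$$W(s)\ge z\quad\Longrightarrow\quad\lambda_{\bar p}(s)\ge y.\tag{10}$$

Assign $u<s$ to *stage* $i\in\{1,\dots,\nu\}$ if $\sum_{u'\le u}w_{u'}h_{u'}$ lies in $((i-1)z/\nu,\ iz/\nu]$. The stage of $u$ is known before period $u$. If $W(s)\ge z$, then by (6) the sum of $w_uh_u$ over each stage is at least $z/\nu-\rho_\ell\ge z/(2\nu)$.

For $1\le i\le\nu+1$, let $P_i$ consist of $V_{\min}$, $\infty$, and every price whose announcements in stages before $i$ have total $w$-weight at least $y_{i-1}$. These sets increase with $i$.

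Consider a period $u$ in stage $i$, and suppose $\bar p\notin P_i$. Since $\rho_{u-u'}\ge w_{u'}$ for $u'<u$, each price in $P_i\setminus\{V_{\min},\infty\}$ is seen with conditional probability at least $y_{i-1}/2$. Let $a$ be the largest element of $P_i$ not exceeding $v$. By Proposition 2, $a<\bar p$. We have $\Pr_u(a_u\ge a)\ge y_{i-1}/2$. By (4), $\Pr_u(b_u=b)\ge h_uy_{i-1}/2$ for every $b\in P_i$ above $v$. Lemma 10 and the conditional independence of $a_u$ and $b_u$ give

$$\Pr\nolimits_u(p_u\notin P_i)\ge\varepsilon h_uy_{i-1}^2/4.$$

Apply (5) to the sum of $w_u\mathbf 1\{p_u\notin P_i\}$ over stage $i$. When $W(s)\ge z$ and $\bar p\notin P_i$, the conditional means sum to at least $4\nu y_i$. Outside an event of probability at most $e^{-\nu y_i/\rho_\ell}$, the sum itself is then at least $\nu y_i$. That event is negligible by (6). So some price outside $P_i$ receives weight at least $y_i$ and joins $P_{i+1}$.

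Only $\nu-1$ prices can join, so this cannot happen in all $\nu$ stages. Hence $\bar p\in P_{\nu+1}$, which proves (10).

*Step 4: a little visibility is amplified.* Let $U=\{u:\lambda_{\bar p}(u)\ge y\}$. For each $s$, outside a negligible event,

$$\lambda_U(s)\ge\sqrt M\quad\Longrightarrow\quad\lambda_{\bar p}(s)\ge L^2.\tag{11}$$

To see this, note that $\Pr_u(a_u=\bar p)\ge y/2$ for $u\in U$. By (5), outside a negligible event the premise implies that the periods with $a_u=\bar p$ have weight at least $y\sqrt M/4-L^2$ at $s$. By Proposition 2, each such period is either a sale at $\bar p$ or a rejection. By Lemma 9(i) and (7), all rejections together have weight at most $k(L^2+1)+1$, again outside a negligible event. Since $y\ge L^{-C}$, (11) follows.

*Step 5: $t\in U$ outside a negligible event.* There are two cases.

Suppose first that $\ell'\rho_\ell\le\mu/4$. Consider the blocks $[t-i\ell',\ t-(i-1)\ell')$, where $i\ge1$ and $i\ell'<t$. Give block $i$ the weight $\rho_{i\ell'}$. These weights satisfy

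$$\ell'\sum_i\rho_{i\ell'}\ge M-M_{\ell'}\ge\mu-1-\ell'\rho_\ell\ge\mu/2.$$

By Markov's inequality, outside a negligible event the blocks satisfying (9) carry at least half of the total weight. Then

$$W(t)\ge\frac{\mu}{4\ell'}\cdot\frac{\ell}{ML^{3k}}\ge z,$$

and (10) gives $t\in U$.

Suppose instead that $\ell'\rho_\ell>\mu/4$. Put $g=\lfloor\ell/4\rfloor$, so that $g\rho_\ell\ge c\mu$. Call a period *regular* if implications (10) and (11) both hold there. By Markov's inequality, outside a negligible event $t$ is regular, fewer than $g/2$ periods of $(t-g-\ell',t]$ are irregular, and (9) holds for $e=t-g$.

The window in (9) splits into a bounded number of intervals of length at most $g$. One of them, $I$, has $\sum_{u\in I}h_u\ge c\ell/(ML^{3k})$. Each of the $g$ periods $s$ following $I$ then has

$$W(s)\ge\frac{c\,\ell\rho_\ell}{ML^{3k}}\ge z.$$

So every regular period in this block is in $U$, and these number at least $g/2$. Whenever a block of $g$ periods has at least $g/2$ members in $U$, each period $s\le t$ in the next block has $\lambda_U(s)\ge g\rho_\ell/2\ge\sqrt M$. By (11), it is in $U$ if it is regular. Proceeding block by block gives $t\in U$.

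*Step 6: conclusion.* Apply Step 5 with each $u\in[t/2,t)$ in place of $t$. Since $M/2\le M_u\le M$, the threshold for horizon $u$ is at least $y$, and the event $u\notin U$ is negligible. These periods have total weight $M_{\lfloor t/2\rfloor}\ge M/3$ at $t$. By Markov's inequality, $\lambda_U(t)\ge M/6$ outside a negligible event. Then (11) gives $\lambda_{\bar p}(t)\ge L^2$, so seller $t$ misses $\bar p$ with conditional probability at most $e^{-L^2}$. ■

**Proof of Proposition 6.** (a) Each seller sees nothing with probability at least $\prod_n(1-\rho_n)>0$. The set $G(V_{\min},\infty)$ contains a price other than $\bar p$. Otherwise $\bar p$ would be every type's unique maximizer when $b=\infty$, which gives $G(\bar p,\infty)=\{\bar p\}$ and $d=0$. So the expected shortfall in each period is bounded below by a positive constant.

(b) Put $M=M_T$. Since $\rho$ is non-increasing, $M_t\ge tM/T$ for $t\le T$. Lemma 11 therefore gives

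$$\sum_{t\le T}\Pr(a_t\ne\bar p)\le C\sum_{t\le T}\min\Big\{1,\Big(\frac T{tM}\Big)^2\Big\}\le\frac{2CT}M.\tag{12}$$

Let $xT$ be the expected number of rejections through $T$. A sale below $\bar p$ requires $a_t\ne\bar p$, so $\mathbb ES_T=\bar p\,xT+O(T/M)$. It remains to show that $x$ has order $\log M/M$.

For the upper bound, fix a price $r>v$. By Lemma 9(ii), it is announced at most $6T\log M/M$ times in periods with $\lambda_r(s)\le\log M$. By (4), its expected number of announcements in the other periods is at most $T/M$. Summing over $r$ gives $x=O(\log M/M)$.

For the lower bound, $d\ge1$ implies

$$\Pr\nolimits_t(p_t>v)\ge\varepsilon\big(h_t-\Pr\nolimits_t(a_t\ne\bar p)\big).$$

Put $\beta=1/(1-\rho_1)$. Then $h_t\ge\exp(-\beta\sum_{r>v}\lambda_r(t))$, and the average over $t\le T$ of $\mathbb E\sum_{r>v}\lambda_r(t)$ is at most $Mx$. Jensen's inequality and (12) give

$$x\ge\varepsilon e^{-\beta Mx}-C/M.$$

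If $x\le\log M/(2\beta M)$, the right side is at least $\varepsilon M^{-1/2}-C/M$, which exceeds $x$ for large $M$. Hence $x>\log M/(2\beta M)$ for large $T$. ■

**Proof of Theorem 7.** Part (i) follows from Proposition 2.

Under a persistent rule, Propositions 5 and 6(b) give $\mathbb ES_T/T\to0$. Since $D$ is finite, the expected fraction of periods without a sale at $\bar p$ also tends to zero. The law of large numbers for seller types then gives (ii).

Under perfect information, expected average revenue tends to $\mathbb Ep^*_{pc}$. If this equals $\bar p$, no rule does better, by (i). If it is below $\bar p$, then (ii) applies to every persistent rule. Proposition 4 and Fatou's lemma apply to every $m>d$ with $m\bar p/(m+d)>\mathbb Ep^*_{pc}$. This proves (iii). ■

**Proof of Proposition 8.** Fix a large integer $n$, and set

$$\kappa=\frac{\log(1/\theta)}n,\qquad\theta_1=e^{-n\kappa}=\theta,\qquad\theta_2=e^{-(n+1)\kappa},\qquad\gamma_i=\frac{\theta_i}{1-\theta_i}.$$

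Put $g=\lceil n^{2/3}\rceil$ and $j^*=2n^2+n+g$. Take $D=\{1,\dots,N\}$ and $v=\lfloor Ne^{-\kappa(j^*+1/2)}\rfloor$. We let $N\to\infty$ with $n$ fixed.

Type $i$ maximizes $p^{\gamma_i}(b-p)$, where $b=\infty$ is read as $N+1$. This function increases up to $\theta_ib$ and decreases afterward. So her announcement is within 1 of $\theta_ib$ when $a=1$, and it is always at most $\max(a,\theta b+1)$.

Consider the first $2n$ sellers under perfect information. Let $\sigma_j$ be $jn$ plus the number of type-2 sellers among the first $j$. If all earlier prices were rejected, the $j$th price is $Ne^{-\kappa\sigma_j}+O(1)$. For large $N$, it is rejected exactly when $\sigma_j\le j^*$.

Since $g+1\le n$, the event $\sigma_{2n}=j^*+1$ has positive probability. On it, a sale occurs at $(1+o(1))e^{-\kappa/2}v$. By Proposition 2, $\bar p$ is at least this large.

By Chebyshev's inequality, $j^*-2g\le\sigma_{2n}\le j^*$ with probability at least $1-n/(2g^2)$. On this event the first $2n$ prices are rejected, and the last of them, $b$, is at most $(1+o(1))e^{\kappa(2g+1)}v$. By induction, every later price is at most $\theta b+1$.

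As $n\to\infty$, the quantities $\kappa g$, $n/g^2$ and $|\gamma_1-\gamma_2|$ all tend to zero. Choosing $n$ large and then $N$ large proves the proposition. ■
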